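# Online Set Cover with Happiness Costs and Few Random Bits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online Algorithms, Competitive Analysis, Online Set Cover, Happiness Cost, Derandomization, Lower Bounds.

**Abstract:** In Online Set Cover with Happiness Costs (OSC-HC), disjoint requests of at most $k$ elements arrive from a known set system. Each must be covered, and a happiness cost is due unless one purchased subset contains it entirely. The known result is a randomized $O(\log d\log n)$ competitive ratio, where $n$ is the number of elements and each element lies in at most $d$ subsets. We strengthen this to a guarantee for every budget of random bits. If subsets have size at most $\Delta\le n$, then $r\le\log_2\Delta$ bits give the ratio
$$O\Big(\log d\log\Delta+\min\Big\{k\log d\log\Delta,\ \sqrt{2^{-r}\Delta\log d\log\Delta}\Big\}\Big)$$
against an oblivious adversary. The happiness costs of the optimum are charged only a factor of 8. Running time is not restricted. We also show that the optimal deterministic ratio is $\Theta(\min\{k\log d\log n,\sqrt{n\log d\log n}\})$ when $n\le d\le 2^{n^{1-\varepsilon}}$ and $k\ge5\lceil4/\varepsilon\rceil$, for any fixed $\varepsilon\in(0,1)$. For unrestricted $k$ and $n^2\le d\le n^{O(1)}$, we show that $\log_2n-\Theta(\log\log n)$ random bits are necessary and sufficient for the ratio $O(\log d\log n)$.

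## 1 INTRODUCTION

The *Online Set Cover* problem (OSC) of (Alon et al., 2003) is a basic model for acquiring resources before the demand is known. Elements of a known universe arrive one by one, and each must be covered at once by an irrevocably purchased subset. An algorithm is *$\rho$-competitive* if, on every input, its expected cost is at most $\rho$ times the offline optimum $Opt$.

(Markarian, 2021) extended OSC to clients who need several elements and prefer to obtain them from one provider.

**Definition 1.** *(Online Set Cover with Happiness Costs or OSC-HC (Markarian, 2021)) A universe and a collection of subsets $S$ with costs $c_S\ge0$ are known in advance. Pairwise disjoint requests $R$ of at most $k$ elements arrive online, each with a happiness cost $h_R\ge0$. Before the next arrival, the purchased subsets must cover $R$. If none of them contains all of $R$, then $h_R$ is paid. The objective is the sum of subset costs and happiness costs.*

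Throughout, there are at most $n$ elements, each element lies in at most $d\ge2$ subsets, and each subset has at most $\Delta\ge2$ elements. These bounds and $k$ are known to the algorithm. One may always take $\Delta=n$.

The main theorem of (Markarian, 2021) states that OSC-HC has a randomized $O(\log d\log n)$-competitive algorithm. For polynomial-time algorithms, this order cannot be lowered in general unless $NP\subseteq BPP$ (Korman, 2005). For OSC, however, polylogarithmic ratios need no randomness at all (Alon et al., 2003). We ask how much randomness is needed once happiness costs are present.

**Definition 2.** *($r$-bit algorithm) An $r$-bit algorithm consists of $2^r$ deterministic online algorithms, called agents, and follows one chosen uniformly at random. The input does not depend on this choice. A $0$-bit algorithm is deterministic.*

**Results & Techniques.** We obtain the following results, with no restriction on running time.

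- **Algorithm (Theorem 1).** For $2^r\le\Delta$, there is an $r$-bit algorithm with ratio
$$O\Big(\log d\log\Delta+\min\Big\{k\log d\log\Delta,\ \sqrt{2^{-r}\Delta\log d\log\Delta}\Big\}\Big).\tag{1}$$
Thus $\lfloor\log_2\Delta\rfloor$ bits give the ratio $O(\log d\log\Delta)$ for every $k$, and for constant $k$ no bits are needed. The factor (1) multiplies only the subset costs of the optimum. Its happiness costs are multiplied by 8.

- **Optimal deterministic ratio (Theorem 2).** Fix $\varepsilon\in(0,1)$. For $n\le d\le2^{n^{1-\varepsilon}}$ and $k\ge5\lceil4/\varepsilon\rceil$, the best deterministic ratio is
$$\Theta\Big(\min\Big\{k\log d\log n,\ \sqrt{n\log d\log n}\Big\}\Big).\tag{2}$$
The theorem also gives the tight order for $d<n$, and it covers every $k\ge1$ when $d\le2^{n^{1/81}}$.

- **Necessity of the bits (Theorem 3).** Let $d\ge n^2$, $k\ge4\lceil\log_2n\rceil$ and $2^r\le n/(16\lceil\log_2n\rceil\log_2d)$. Then (1), with $\Delta=n$, is optimal up to a factor $O(\log n)$.

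For example, let $d=n^2$ and let requests have any size. The deterministic ratio is then $\Theta(\sqrt n\log n)$, whereas fewer than $\log_2n$ random bits give $O(\log^2n)$.

The algorithm rounds one fractional solution for all agents together. A potential function ensures that a fractionally covered request is missed by a number of agents at most proportional to its size. Since requests are disjoint, these misses are cheap to repair.

Disjointness is also the main obstacle to a tight lower bound. To reach the square-root term in (2), the adversary has to spend a constant fraction of the universe, while each element it spends encodes $\Omega(\log n)$ bits about the algorithm's purchases. We achieve this by masking these bits, as in two-party secret sharing. Any mask will do, so the adversary can choose one whose elements are still unused.

**Outline.** Section 2 reviews earlier work. Section 3 rewrites requests as demands with penalties. Sections 4 and 5 describe and analyze the algorithm. Section 6 proves the lower bounds, and Section 7 lists open questions.

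## 2 RELATED WORK

For OSC with $m$ subsets, (Alon et al., 2003) gave a deterministic $O(\log m\log n)$-competitive algorithm based on a potential function. They also gave a deterministic lower bound that matches it up to doubly logarithmic factors in a wide range of parameters. (Buchbinder and Naor, 2009) developed the online primal-dual method and its deterministic rounding. Our fractional step is a rescaled form of their method, and our potential descends from those in these two papers.

(Berman and DasGupta, 2008) obtained the randomized ratio $O(\log d\cdot\log(2+\Delta/\log d))$ for OSC. Modeling happiness costs by singleton subsets carries this over to OSC-HC. Hence replacing $n$ by $\Delta$ is not new when randomness is unlimited, and their bound is smaller than ours when $\log d$ is close to $\Delta$. Unconditional randomized lower bounds for OSC were recently proved by (Doron-Arad and Naor, 2026) and, for set systems not known in advance, by (Levin, 2026).

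The closest deterministic result is the algorithm of (Borst and Venzin, 2025) for online prize-collecting set cover. Applied with one element for each possible request, it gives the ratio $O(k\log m\log n)$ for OSC-HC. Theorem 2 shows that linear growth in $k$ is unavoidable and locates the point at which it stops. We know of no earlier lower bound for OSC-HC beyond those inherited from OSC, and of no earlier trade-off between its ratio and the number of random bits.

Algorithms with a bounded number of random bits go back to (Reingold et al., 1994). We view them as teams of agents, following the work of (Cosson and Massoulié, 2024) on metrical task systems. Binomial moments, which appear in our potential, are a familiar tool for tail bounds (Schmidt et al., 1995). In the lower bounds, elements indexed by bit patterns come from (Alon et al., 2003). Discarding half of the algorithm's purchases between phases follows the tree amplification of (Korman, 2005) and (Levin, 2026).

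Our proofs are self-contained. In particular, we do not use the rounding analysis of (Markarian, 2021), which treats edges as independent although the algorithm there draws one common threshold.

## 3 DEMAND FORMULATION & SOLUTION MAPPING

A *demand* is a nonempty set $D$ of elements with a penalty $\pi_D\in[0,\infty]$. It is met by owning a subset that contains $D$ or by paying $\pi_D$.

**Before Any Request Arrives.** Every agent purchases all subsets of cost zero. A *candidate* is a nonempty set of at most $k$ elements that is contained in some subset, but in no subset of cost zero. For a candidate $D$, let
$$\mathcal S(D)=\{S:D\subseteq S\},\qquad \kappa_D=\min_{S\in\mathcal S(D)}c_S .$$
Note that $1\le|\mathcal S(D)|\le d$.

**Whenever a Request Arrives.** Each element of the request $R$ produces a one-element demand with infinite penalty. If $|R|\ge2$, these are followed by the demand $R$ with penalty $h_R$. Meeting all these demands serves the request, at no greater cost.

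A demand contained in a subset of cost zero is already met. A demand contained in no subset must be a request of size at least two, since requested elements can be covered. Every agent pays its happiness cost, and so does every offline solution. We call such a request *forced*. All other demands are candidates and are passed to the algorithm below.

## 4 ONLINE ALGORITHM

For $a>0$, define
$$G(a)=a\ln(1+d/a).$$
This function is increasing and concave, is at most $d$, and tends to $0$ with $a$. Hence $G(\lambda a)\le\lambda G(a)$ for $\lambda\ge1$.

Let $s=2^r\le\Delta$ be the number of agents. The algorithm has a parameter $q\in\{1,\dots,k\}$, chosen in Section 5. Put
$$a=2q\ln(3\Delta),\qquad\gamma=G(a).$$

Each demand $D$ passed to the algorithm receives a value $y_D\ge0$. The *load* $\ell_S$ of a subset $S$ is the sum of $y_D$ over the demands $D\subseteq S$ passed so far. For subsets of positive cost and for candidates $D$, let
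$$z_S=\frac ad\Big((1+d/a)^{\ell_S/c_S}-1\Big),\qquad z(D)=\sum_{S\in\mathcal S(D)}z_S .$$
Thus $z_S=0$ initially, and $z_S=1$ when $\ell_S=c_S$.

An agent *misses* a candidate $D$ if it owns no member of $\mathcal S(D)$. Let $u_D$ be the number of agents that miss $D$, and put
$$j_D=\lceil|D|/q\rceil,\qquad\omega_D=\frac{s\,\kappa_D}{e^{j_Da}-1}.$$
The potential is the following sum over all candidates, whether or not they have arrived:
$$\Phi=\sum_D\omega_D\binom{u_D}{j_D}\big(e^{j_Dz(D)}-1\big).$$
It is nonnegative, it is initially zero, and no purchase increases it.

**Algorithm 1: Reaction to a demand $D$.**

> **i.** Raise $y_D$ continuously from $0$. Stop as soon as one of the following holds, possibly at once: (A) $\ell_S=c_S$ for some $S\in\mathcal S(D)$; (B) $y_D=\pi_D/\gamma$; (C) $z(D)\ge a$.
>
> **ii.** Enter the increased values $z_S$ into $\Phi$, one subset at a time. After entering $z_S$, let a set $J$ of agents purchase $S$. Choose $J$ to minimize $c_S|J|$ plus the resulting value of $\Phi$.
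>
> **iii.** Apply the first rule that fits.
>
> (a) If (A) holds for a subset $S$, every agent that does not own $S$ purchases it.
>
> (b) If (B) holds, every agent that misses $D$ pays $\pi_D$.
>
> (c) If $u_D\ge j_D$, every agent that misses $D$ purchases a cheapest member of $\mathcal S(D)$.
>
> (d) Otherwise, every agent that misses $D$ purchases such a member or pays $\pi_D$, whichever costs less.

Ties are broken by a fixed rule. The procedure is deterministic, so each agent can simulate all the others. The only random step is the initial choice of an agent.

**Feasibility.** Step i ends at the latest when (A) holds, and it keeps $\ell_S\le c_S$ for all $S$. After any of the four rules in Step iii, every agent has met $D$.

## 5 COMPETITIVE ANALYSIS

Fix any offline solution, with subset cost $C$ and happiness cost $H$. Let $Y$ be the final sum of all values $y_D$. We begin with the fractional solution.

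**Lemma 1.** *We have $Y\le C+H/\gamma$ and $\sum_Sc_Sz_S\le2\gamma Y$.*

*Proof.* The demands contained in a subset $S$ of the offline solution contribute $\ell_S\le c_S$ to $Y$. Every other demand is a request whose happiness cost the offline solution pays, and it has $y_D\le\pi_D/\gamma$. This proves the first bound.

While $y_D$ rises, we have $z(D)<a$. The derivative of $\sum_Sc_Sz_S$ with respect to $y_D$ is therefore
$$\ln(1+d/a)\sum_{S\in\mathcal S(D)}\Big(z_S+\frac ad\Big)\le2a\ln(1+d/a)=2\gamma.\qquad\square$$

In the next two lemmas, costs are summed over all agents.

**Lemma 2.** *Step ii and rule (c) together cost at most $2s\sum_Sc_Sz_S$.*

*Proof.* Suppose Step ii enters an increase $\delta$ of $z_S$. Consider a random set $J$ that contains each agent independently with probability $1-e^{-\delta}$. Its expected cost is at most $sc_S\delta$.

Only the terms of candidates $D\subseteq S$ change. Fix one, and write $j=j_D$, $u=u_D$ and $z=z(D)$ for the values before the update. The coefficient $\binom uj$ counts the $j$-element sets of agents that all miss $D$. Each such set avoids $J$ with probability $e^{-j\delta}$. The expected increase of the term is thus
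$$\omega_D\binom uj\Big[e^{-j\delta}\big(e^{j(z+\delta)}-1\big)-\big(e^{jz}-1\big)\Big]=\omega_D\binom uj\big(1-e^{-j\delta}\big)\le\omega_Ds^j\delta,$$
where we used $j\binom uj\le s^j$.

Since $\kappa_D\le c_S$, we have $\omega_D\le2sc_Se^{-ja}$. Moreover, $s\le\Delta\le e^{a/2}$ and $jq\ge|D|$. Hence
$$\omega_Ds^j\le2sc_Se^{-ja/2}\le2sc_S(3\Delta)^{-|D|}.$$
Summing over all nonempty $D\subseteq S$ bounds the expected increase of $\Phi$ by
$$2sc_S\delta\Big[\Big(1+\frac1{3\Delta}\Big)^{\Delta}-1\Big]\le2\big(e^{1/3}-1\big)sc_S\delta\le sc_S\delta .$$
The set chosen in Step ii does at least as well as the random one. Its cost plus the change in $\Phi$ is therefore at most $2sc_S\delta$.

When rule (c) is applied, condition (C) holds and $u_D\ge j_D$. The term of $D$ is then at least $s\kappa_D$. The rule costs at most $s\kappa_D$ and makes this term zero, so its cost plus the change in $\Phi$ is at most zero.

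The other rules do not increase $\Phi$. The lemma follows by summation, since $\Phi$ starts at zero and stays nonnegative. $\square$

The next lemma is the only place where we use that requests are disjoint.

**Lemma 3.** *Rule (d) and the forced requests together cost at most $sH+(\Delta/q)C$. If $q=k$, they cost at most $sH$.*

*Proof.* Under rule (d), the number of paying agents is at most $j_D-1<|D|/q$. It is zero when $|D|\le q$. Thus only requests with more than $q$ elements cause a cost under this rule, and there are none if $q=k$.

A request $R$ whose happiness cost is paid offline costs at most $sh_R$ here. Such requests include the forced ones, and they contribute at most $sH$.

Assign every other request $R$ to an offline subset $S\supseteq R$. It costs at most $(|R|/q)c_S$. The requests assigned to $S$ are disjoint, so their sizes sum to at most $\Delta$. $\square$

Under rule (a), an agent purchases a given subset at most once, and only when $z_S=1$. This costs each agent at most $2\gamma Y$. Rule (b) costs each agent at most $\gamma Y$. By Lemmas 1 and 2, Step ii and rule (c) cost at most $4\gamma Y$ per agent on average. Adding Lemma 3 and using $\gamma Y\le\gamma C+H$, we get
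$$\mathbb E[\text{cost}]\le\Big(7\gamma+\frac{\Delta}{qs}\Big)C+8H,\tag{3}$$
and the term $\Delta/(qs)$ may be omitted if $q=k$.

It remains to choose $q$. For $x\ge2$, define
$$F_r(x)=\max_{q\in\{1,\dots,k\}}\ \min\Big\{\frac{x}{2^rq},\ G(q\ln x)\Big\}.$$
Take the least $q\le k$ with $\Delta/(qs)\le G(q\ln\Delta)$, or $q=k$ if there is none. Since $a\le6q\ln\Delta$, the coefficient of $C$ is at most $43\,G(q\ln\Delta)$ in both cases. If $q>1$, then $q-1$ fails the test, and so
$$F_r(\Delta)\ge G((q-1)\ln\Delta)\ge\tfrac12G(q\ln\Delta).$$
The coefficient of $C$ is therefore $O(G(\ln\Delta)+F_r(\Delta))$.

Finally, $G(q\ln x)=O(q\log x\log d)$, and the minimum of two positive numbers is at most their geometric mean. Hence
$$F_r(x)=O\Big(\min\Big\{k\log d\log x,\ \sqrt{2^{-r}x\log d\log x}\Big\}\Big).\tag{4}$$
We have proved the following theorem.

**Theorem 1.** *For every integer $r\ge0$ with $2^r\le\Delta$, OSC-HC has an $r$-bit algorithm whose expected cost is at most*
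$$O\big(G(\ln\Delta)+F_r(\Delta)\big)\cdot C+8H$$
*for every offline solution with subset cost $C$ and happiness cost $H$. In particular, its competitive ratio is bounded by (1).*

For $r=\lfloor\log_2\Delta\rfloor$ we have $F_r(\Delta)\le2$, so the ratio is $O(\ln\Delta\cdot\ln(1+d/\ln\Delta))$. This implies the main theorem of (Markarian, 2021). With $r=0$ and $q=k$, disjointness is never used. The deterministic ratio $O(k\log d\log\Delta)$ thus holds even for arbitrarily many overlapping requests, provided a purchased subset may serve an element repeatedly.

## 6 LOWER BOUNDS

All subset costs and happiness costs in this section equal 1. The adversary builds its input by simulating all agents, so the input does not depend on the random bits. Both lower bounds use the following framework.

**Points.** Let $t,L,g$ be positive integers. There are $L$ phases of $t$ requests each. Put $T=tL$ and $w=\lceil\log_2(T+1)\rceil$.

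A *point* $p$ specifies a *cell* $\chi_j(p)$ and a *tag* $\tau_j(p)$ for every phase $j$. There are $12t$ possible cells. The tag has $w$ bits if $w$ divides $j$, and one bit otherwise. A point thus has at most $2L$ tag bits.

**Lemma 4.** *There is a set $P$ of at most $10T8^L$ points with the following property. For all tags $\sigma_1,\dots,\sigma_L$ and all sets $A_1,\dots,A_L$ of at most $6t$ cells each, some $p\in P$ satisfies $\tau_j(p)=\sigma_j$ and $\chi_j(p)\notin A_j$ for every $j$.*

*Proof.* For a fixed choice of tags and sets, a uniformly random point qualifies with probability at least $4^{-L}2^{-L}=8^{-L}$. Among $10T8^L$ independent points, none qualifies with probability at most $e^{-10T}$. There are at most $2^{2L+12T}\le2^{14T}<e^{10T}$ choices, so a union bound applies. $\square$

Every subset of our instances is associated with a point of $P$.

**Marks.** Each request is aimed at one agent. If, after serving it, that agent owns subsets containing the whole request, we *mark* one of them for that agent. We will maintain the following property.

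> $(*)$ No request is contained in a subset previously marked for the agent it is aimed at.

Under $(*)$, every request either makes its target pay a happiness cost or marks a new purchase of that target. The agents then pay at least $T$ in total.

**Addresses.** After phase $j$, the adversary fixes a tag $\sigma_j$. The *address* of phase $j$ is $(\sigma_i)_{i_0\le i<j}$. Here $i_0$ is the largest positive multiple of $w$ smaller than $j$, or $1$ if there is none. An address has fewer than $2w$ bits. A mark is *live* in a phase if the tags of its point agree with the address.

If $w$ divides $j$, the adversary chooses a tag $\sigma_j$ that no marked point has. This is possible because $T<2^w$, and the next phase then starts without live marks. Otherwise it chooses a bit held by at most half of the live marks. By induction, every phase starts with at most $t$ live marks and ends with at most $2t$.

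For each phase, split the address positions in advance into $g$ possibly empty chunks of at most $\lceil2w/g\rceil$ bits. For every request slot of the phase, every chunk and every value of that chunk, create an *address element*. It belongs to a subset exactly when the subset's point has that value on the chunk. There are at most $Tg\,2^{\lceil2w/g\rceil}$ address elements.

Each request includes the $g$ elements of its slot that spell out the current address. Consequently, $(*)$ only has to be checked for live marks.

In both constructions below, Lemma 4 supplies subsets containing all the requests. The same argument applies to every prefix of the input, so each request can be served when it is issued.

**Deterministic Algorithms.** We now add the masked elements.

**Lemma 5.** *Let $b$ be a positive multiple of 12, and let $t=gb/12$. There is a set system with at most $20T8^L$ subsets and at most*
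$$Tg\big(16+2^{\lceil2w/g\rceil}\big)+4Lg\,2^b\tag{5}$$
*elements on which every deterministic algorithm can be made to pay at least $T$ while $Opt\le2$. The requests are disjoint and have size $5g$.*

*Proof.* Identify the $12t$ cells with the pairs $(i,\beta)\in\{1,\dots,g\}\times\{1,\dots,b\}$. Every $p\in P$ has two subsets, $S_p^+$ and $S_p^-$.

For every phase $j$ and every $i\le g$, create four *pools* with signs $+,+,-,-$. Each pool has $M=\lceil4t/2^b\rceil$ elements for each *pattern* $v\in\{0,1\}^b$. An element with sign $\xi$ and pattern $v$ belongs to all subsets except those $S_p^\xi$ for which
$$\chi_j(p)=(i,\beta)\quad\text{with}\quad v_\beta=1 .$$
The pools hold at most $4Lg(4t+2^b)$ elements. With the address elements, this gives (5).

To form a request in phase $j$, do the following for each $i$. Let $o\in\{0,1\}^b$ have $o_\beta=1$ exactly when some live mark has a point $p$ with $\chi_j(p)=(i,\beta)$. From the four pools, in order, take unused elements with the patterns
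$$v,\qquad v\oplus o,\qquad\bar v,\qquad\bar v\oplus o,$$
where $\bar v$ is the bitwise complement of a mask $v$. A suitable mask exists. Indeed, each pool has lost fewer than $t$ elements, so fewer than $t/M\le2^b/4$ of its patterns are exhausted. Each pool therefore rules out fewer than a quarter of the masks. Including the address elements, the request has size $5g$.

Consider a point $p$ that agrees with the address and has $\chi_j(p)=(i,\beta)$. Only the four elements taken for this $i$ can lie outside its subsets. Hence:

- $S_p^+$ contains the request if and only if $v_\beta=0$ and $o_\beta=0$;
- $S_p^-$ contains the request if and only if $v_\beta=1$ and $o_\beta=0$.

The point of a live mark has $o_\beta=1$. Thus $(*)$ holds, and the algorithm pays at least $T$.

Let $A_j$ be the set of phase-$j$ cells of the marks that are live at the end of phase $j$. Then $|A_j|\le2t$. The point $p$ given by Lemma 4 agrees with every address and has $o_\beta=0$ at every request. Each request is therefore contained in $S_p^+$ or in $S_p^-$. These two subsets serve the whole input without happiness costs. $\square$

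**Theorem 2.** *Fix $\varepsilon\in(0,1)$, and let $n$ be sufficiently large. Suppose that either*

1. *$k\ge5\lceil4/\varepsilon\rceil$ and $2\le d\le2^{n^{1-\varepsilon}}$, or*
2. *$k\ge1$ and $2\le d\le2^{n^{1/81}}$.*

*Then the optimal deterministic competitive ratio of OSC-HC is $\Theta(F_0(n))$, with constants depending only on $\varepsilon$. If also $d\ge n$, it has the order (2). The lower bound holds with unit costs.*

*Proof.* Write $F=F_0(n)$. In both ranges $G(\ln n)\le n$, so $F\ge G(\ln n)=\Omega(1)$. Theorem 1 with $\Delta=n$ and $r=0$ gives the upper bound.

*Parameters in range 1.* Let $g_0=\lceil4/\varepsilon\rceil$. Every ratio is at least 1, so we may assume $F\ge640g_0$. Let $q$ attain the maximum defining $F$. Then $F\le n/q$ and $F\le G(q\ln n)\le d$. Put
$$\mu=\min\{q\ln n,F\},\qquad L=\lceil F/(5\mu)\rceil .$$
Then $F/(5\mu)\le L\le2F/\mu$, and $\mu\ge640g_0$ for large $n$. We claim that
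$$16^L\le32d/\mu.\tag{6}$$
If $\mu=F$, this holds because $L=1$ and $\mu\le d$. Otherwise $F\le G(\mu)$, and $16^L\le16e^{F/\mu}\le16(1+d/\mu)\le32d/\mu$.

Let $g_1=\max\{g_0,\lfloor q/5\rfloor\}$ and $b_1=12\lfloor(\varepsilon/48)\log_2n\rfloor$. Consider the following sequence of pairs $(g,b)$:
$$(g_0,12),(g_0,24),\dots,(g_0,b_1),(g_0+1,b_1),\dots,(g_1,b_1).$$
Along it, $t=gb/12$ starts at $g_0$, at most doubles in each step, and ends at $\Omega(q\log n)$. Take the last pair with $t\le\mu/640$. Then $t=\Omega(\mu)$, and therefore
$$T=\Omega(F),\qquad T\le F/320\le n/(320q).$$

*Size of the instance.* We apply Lemma 5. Requests have size $5g\le k$. By (6), the number of subsets is at most $20tL8^L\le20t\,16^L\le d$. To count elements, note that $L\le\log_2d\le n^{1-\varepsilon}$ by (6), and that $2^w\le2T\le n$.

- If $g>\max\{g_0,2w\}$, then $g\le q$, and the first term of (5) is at most $18Tq\le n/2$.
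- Otherwise $g=O(\log n)$, so $Tg=O(n^{1-\varepsilon}\log^3n)$. Also $2^{\lceil2w/g\rceil}\le2n^{2/g_0}\le2n^{\varepsilon/2}$. The first term is again at most $n/2$ for large $n$.

In both cases $Lg^2\le Tg\le n$, so $Lg\le\sqrt{Ln}\le n^{1-\varepsilon/2}$. Since $2^b\le n^{\varepsilon/4}$, the second term of (5) is at most $4n^{1-\varepsilon/4}\le n/2$. The instance is therefore admissible, and it forces a ratio of at least $T/2=\Omega(F)$.

*Range 2.* If $k\ge40$, use range 1 with $\varepsilon=1/2$. If $k<40$, use that same case with request bound 40 and $n'=\lfloor n^{1/40}\rfloor$ elements. This is allowed because $\log_2d\le\sqrt{n'}$, and its requests have exactly 40 elements. Replace every 40-element set by one new element, which belongs to the subsets containing that set. There are at most $n$ new elements and at most $d$ subsets, and the requests become distinct singletons. The ratio remains $\Omega(G(\ln n'))=\Omega(G(\ln n))$, while $F\le40\,G(\ln n)$.

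*The case $d\ge n$.* The upper estimate for $F$ is (4). For the lower estimate, take
$$q=\min\big\{k,\ \big\lfloor\sqrt{n/(\ln d\ln n)}\big\rfloor\big\}\ge1 .$$
Then $q\ln n\le\sqrt d$, so $G(q\ln n)\ge\frac12q\ln n\ln d$. Also $n/q\ge q\ln n\ln d$. Hence $F\ge\frac12q\ln n\ln d$, which has the order (2). $\square$

**Algorithms with $r$ Bits.** A cell may now be occupied by marks of many agents, and may have to be excluded many times. We therefore use intervals of cells at several scales.

**Lemma 6.** *Let $\theta$ be a positive integer, and let $t=2^r\theta$ and $g=2w$. There is a set system with at most $10T8^L$ subsets and at most $12(r+1)T\theta+4wT$ elements on which every $r$-bit algorithm has ratio at least $\theta L$. The requests are disjoint and have size at most $2\theta+2w$.*

*Proof.* Every $p\in P$ has one subset $S_p$. For each level $i=0,\dots,r$, partition the $12t$ cells into consecutive intervals of length $2^i$. For every phase $j$ and every interval $I$ of level $i$, create $2^i\theta$ elements. They belong to $S_p$ exactly when $\chi_j(p)\notin I$. With the address elements, this gives the stated count.

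Aim each request at an agent with the fewest live marks. It has at most $2t/2^r=2\theta$ of them. For each of these marks, select the shortest interval that contains its cell and still has an unused element in this phase. Add one unused element of each distinct selected interval to the request. An interval of level $r$ has $t$ elements and loses at most one per request, so a selection is always possible. Property $(*)$ holds, and the expected cost is at least $T/2^r=\theta L$.

Let $A_j$ be the union of the intervals selected in phase $j$. Those of level 0 are cells of live marks, so there are at most $2t$ of them. A selected interval of level $i\ge1$ has a half whose $2^{i-1}\theta$ elements have all been used, and distinct intervals have distinct halves. The phase uses at most $2\theta t$ interval elements. The selected intervals of positive level thus have total length at most $(2/\theta)\cdot2\theta t=4t$.

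Hence $|A_j|\le6t$. By Lemma 4, one subset $S_p$ contains every request, and $Opt=1$. $\square$

**Theorem 3.** *Let $n$ be sufficiently large, and put $\lambda=\lceil\log_2n\rceil$. If $d\ge n^2$, $k\ge4\lambda$ and $2^r\le n/(16\lambda\log_2d)$, then every $r$-bit algorithm for OSC-HC has competitive ratio*
$$\Omega\Big(\min\Big\{k\log d,\ \sqrt{\frac{n\log d}{2^r\log n}}\Big\}\Big).$$

*Proof.* Apply Lemma 6 with
$$L=\Big\lfloor\frac{\log_2d}7\Big\rfloor,\qquad\theta=\Big\lfloor\min\Big\{\frac k4,\sqrt{\frac n{16\lambda2^rL}}\Big\}\Big\rfloor\ge1 .$$
Then $T\theta\le n/(16\lambda)$, and both $w$ and $r+1$ are at most $\lambda$. There are at most $16\lambda T\theta\le n$ elements and at most $n\,d^{3/7}\le d$ subsets. Requests have size at most $k/2+2\lambda\le k$. The ratio is at least $\theta L$, which has the stated order. $\square$

This bound is $\Omega(\log d)$ in its range, so it is within a factor $O(\log n)$ of (1) with $\Delta=n$.

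Now let $k=n$ and $n^2\le d\le n^{O(1)}$. By Theorem 1, the ratio $O(\log d\log n)$ is attained with $2^r=\Theta(n/\log^2n)$. Conversely, this ratio requires $2^r=\Omega(n/\log^4n)$. This follows from Theorem 3 if $r$ is in its range, and is immediate otherwise. The number of bits needed is therefore $\log_2n-\Theta(\log\log n)$.

## 7 CONCLUDING THOUGHTS

Happiness costs change the role of randomness in online covering. With polynomially many subsets, OSC has a polylogarithmic deterministic ratio. OSC-HC can force the deterministic ratio up to $\Theta(\sqrt n\log n)$, and about $\log_2n$ random bits restore a polylogarithmic one.

Our bounds are tight for $r=0$ in the ranges of Theorem 2. For growing $r$, a factor $O(\log n)$ separates Theorems 1 and 3, and we have not closed it.

Efficiency is a second open question. For constant $k$ and $r=0$, the potential has polynomially many terms and Step ii compares two alternatives. For unrestricted $k$, it can have exponentially many terms. We do not know whether the ratio (2) can be attained in deterministic polynomial time.

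Finally, our bound for overlapping requests lets a subset serve the same element again. The variant raised in (Markarian, 2021), in which every repetition needs a different subset, is not addressed here.
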